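\documentclass[a4paper,oneside]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[$1/f$ noise with random rates]{Disorder-averaged $1/f$ noise in heavy traffic queues with random rates and in Sinai's walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the low-frequency power spectral density, averaged over the disorder, of critical and near-critical birth-death processes with i.i.d.\ rates. The rates are bounded above and below, and at criticality the logarithm of their ratio has a centered law without atoms, of variance $\sigma^2$.
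For Sinai's walk in continuous time, the mean periodogram converges as the observation time tends to infinity, and its limit is asymptotic to $\frac{4\pi}{15\sigma^4}\frac{\log^2\omega}{\omega}$ as $\omega\to0$.
This proves, in dimension one, the $1/f$ noise proposed by Marinari, Parisi, Ruelle and Windey in 1983, and determines its logarithmic correction and its amplitude.
When the signal is an independent simple random walk indexed by the state, the spectrum is asymptotic to $\pi/(3\sigma^2\omega)$, with no logarithm.
The same laws hold for the stationary queue in heavy traffic, with an explicit crossover function, as long as the drift times $\log(1/\omega)$ stays bounded.
With constant rates, in contrast, the spectrum of the queue length is within a fixed factor of a Lorentzian at every stable load.
\end{abstract}

\maketitle

\section{Introduction}

A signal is called a $1/f$ noise when its power spectral density (PSD) is close to the inverse of the frequency over many decades. The usual explanation superposes activated two-level processes \cite{DH}. If the activation energies have a flat distribution, the Lorentzian spectra of these processes add up to $1/f$. This explanation assumes the flat distribution. One would prefer a model that produces it.

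Vanderbruggen \cite{V} asked for a classical Markov chain, with no tailored eigenstructure, that exhibits such a noise. He proposed the M/M/1 queue in heavy traffic, with a $1/f^{3/2}$ spectrum. We will see that this queue is too regular, since its PSD is Lorentzian up to a constant factor. However, a true $1/f$ noise appears once the arrival and service rates depend randomly on the number of customers.

At critical load, a birth-death process with random rates is Sinai's walk \cite{Sinai}, which moves a distance $\log^2t$ in time $t$. Marinari, Parisi, Ruelle and Windey \cite{MPRW1,MPRW2} proposed it as an explanation of $1/f$ noise. They argued by scaling and simulation that its PSD is $1/f$ up to a power of $\log f$; see also \cite{DIMO}. The mean square displacement suggests the fourth power. Later, Laloux and Le Doussal \cite{LL} and Fisher, Le Doussal and Monthus \cite{FLM,LMF,ML} attributed the equilibrium fluctuations to rare pairs of wells of nearly equal depth, as in droplet theory \cite{FH}. Their non-rigorous arguments predict mean square increments of order $\log^3\tau$ over a lag $\tau$. A formal differentiation then gives the second power.

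The rigorous theory covers localization in one valley \cite{Golosov,GPS}, the environment seen from the walk \cite{CLL}, and the small eigenvalues in a typical environment \cite{BF}. These results do not determine the averaged PSD, which is carried by environments of probability of order $1/\log^2f$. To our knowledge, no proof of the $1/f$ law has been given.

We prove it for bounded rates whose log-ratio has no atoms. The disorder-averaged PSD of Sinai's walk, defined by letting the observation time tend to infinity first, satisfies
\begin{equation}\label{eq:intro}
S(\omega)\sim\frac{4\pi}{15\sigma^4}\,\frac{\log^2\omega}{\omega}\qquad(\omega\to0).
\end{equation}
The amplitude depends on the disorder only through its variance $\sigma^2$. We first obtain the corresponding law for the queue, together with its dependence on the load (Theorem~\ref{th:queue}). We show that of order $\log^2\omega$ independent queues are necessary and sufficient to observe the averaged spectrum (Corollary~\ref{cor:sum}). We then deduce Eq.~\eqref{eq:intro} (Theorem~\ref{th:sinai}).

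The proof derives the flat distribution from the model. We reduce the PSD to a sum over pairs of wells. The renewal theorem then shows that the two activation energies of a pair are locally uniform. Every microscopic prefactor only translates a uniform measure, so it disappears from the result.

\section{Definitions and notations}

\subsection{Birth-death processes}

The queue $X$ lives on $\{0,1,2,\dots\}$. It jumps from $x$ to $x+1$ at rate $\lambda_x$, and from $x\ge1$ to $x-1$ at rate $\mu_x$. All rates lie in a fixed interval $[1/c_0,c_0]$. The \emph{potential} is
\[
V_0=0,\qquad V_x-V_{x-1}=\xi_x=\log(\mu_x/\lambda_x).
\]
Its steps are bounded by $B=2\log c_0$. Suppose that $V_x/x$ has a positive limit, and put
\[
W_x=V_x-\min V,\qquad m_x=e^{-W_x}/\lambda_x,\qquad Z=\sum_xm_x\ge 1/c_0 .
\]
The queue is reversible with stationary law $\pi_x=m_x/Z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\boldsymbol\pi)$. As in \cite{V}, the transition matrix is $e^{-\tau\G}$. The generator $\G$ is bounded, self-adjoint and nonnegative, and
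\[
\langle g,\G g\rangle=\frac1Z\sum_xe^{-W_x}|g(x+1)-g(x)|^2 .
\]

\subsection{Random rates}

Throughout the paper, $(\lambda,\mu)$ is a random pair in $[1/c_0,c_0]^2$ such that
\begin{equation}\label{eq:hyp}
\xi=\log(\mu/\lambda)\ \text{ has mean $0$, variance $\sigma^2$, and no atoms.}
\end{equation}
For instance, the arrival rate may be constant and only the service rate random.

Let $\Lambda(\theta)=\log\E e^{\theta\xi}$. For $0\le\theta\le1$, let $\Prob_\theta$ be the law under which the pairs $(\lambda_x,\mu_x)$ are independent, each with density $e^{\theta\xi-\Lambda(\theta)}$ with respect to the law of $(\lambda,\mu)$. The potential is then a random walk with drift $\Lambda'(\theta)=\sigma^2\theta+O(\theta^2)$, and its values are almost surely distinct. The queue is stable for $\theta>0$. The \emph{heavy traffic regime} is the limit $\theta\downarrow0$.

Constants $c,C$ may depend on the law of $(\lambda,\mu)$, but not on $\theta$ or on the frequency.

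\subsection{Signals}

For fixed rates, the PSD of a real signal $g(X_t)$ in the stationary queue is
\[
S_g(\omega)=\int_0^\infty\operatorname{Cov}\big(g(X_0),g(X_\tau)\big)\cos(\omega\tau)\,d\tau
=\Big\langle g,\frac{\G}{\G^2+\omega^2}\,g\Big\rangle .
\]
We study two signals. The first is the number of customers, $F_2(x)=x$. The second, $F_1$, has $F_1(0)=0$ and increments $F_1(x+1)-F_1(x)$ that are independent fair signs, independent of the rates. The index is chosen so that
\[
\E\big(F_\gamma(x)-F_\gamma(y)\big)^2=|x-y|^\gamma,\qquad\gamma\in\{1,2\}.
\]
The expectation $\E_\theta$ includes the average over the signs.

\section{Power spectral density of a birth-death process}

The rates are fixed in this section.

\subsection{Three bounds}

Let $\Lor(u)=u/(1+u^2)$ and
\[
Q(g)=\omega S_g(\omega)=\langle g,\Lor(\G/\omega)g\rangle .
\]
Then $\sqrt Q$ is a seminorm that vanishes on constants. Since $\Lor(u)\le\min(1,u,1/u)$,
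\begin{equation}\label{eq:three}
Q(g)\le\|g\|^2,\qquad Q(g)\le\omega^{-1}\langle g,\G g\rangle,\qquad Q(g)\le\omega\|g\|_{-1}^2 .
\end{equation}
We use the last bound for centered functions with finite support. For these, summing the equation $\G u=g$ once gives
\begin{equation}\label{eq:minus}
\|g\|_{-1}^2=\langle g,\G^{-1}g\rangle=Z\sum_xe^{W_x}\Big(\sum_{y\le x}\pi_yg(y)\Big)^2 .
\end{equation}

\subsection{Constant rates}

The autocorrelation of the M/M/1 queue has been known since Morse \cite{Morse}. We record an elementary consequence of the classical formulas.

\begin{proposition}\label{prop:mm1}
For constant rates $\lambda<\mu$, let $\omega_0=(\sqrt\mu-\sqrt\lambda)^2$. For all $\omega>0$,
\[
\frac1{512}\,\frac{\lambda}{\omega^2+\omega_0^2}\le S_{F_2}(\omega)\le\frac{\lambda}{\omega^2+\omega_0^2}.
\]
\end{proposition}

\begin{proof}
The spectral gap of the queue is $\omega_0$. The spectral measure $\rho$ of the centered queue length has mass $\operatorname{Var}X=\lambda\mu/(\mu-\lambda)^2$ and first moment $\langle F_2,\G F_2\rangle=\lambda$. Hence $\rho'(dv)=v\rho(dv)/\lambda$ is a probability on $[\omega_0,\infty)$, and $S_{F_2}(\omega)=\lambda\int(v^2+\omega^2)^{-1}\rho'(dv)$. This gives the upper bound. Moreover $\int(\omega_0/v)\rho'(dv)=\mu/(\sqrt\mu+\sqrt\lambda)^2\ge1/4$. So $\rho'([\omega_0,8\omega_0])\ge1/8$, which gives the lower bound.
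\end{proof}

\begin{remark}
A slope $-3/2$ can therefore last only a bounded number of decades, however heavy the traffic. The calculation in \cite{V} uses a Toeplitz truncation and replaces the geometric stationary weights by constants. This gives the signal a jump at the artificial boundary, and the jump produces the exponent $3/2$. On the ring the signal has a real jump, and that result of \cite{V} is not affected.
\end{remark}

\subsection{Two-well criterion}

Consider a two-state chain with masses $M_1,M_2$ and jump rates $1/(RM_1)$, $1/(RM_2)$. For the indicator of one state, $Q=w(\omega RM_1,\omega RM_2)$, where
\[
w(u,v)=\frac{uv}{(u+v)^2}\,\Lor\Big(\frac1u+\frac1v\Big).
\]
This function satisfies
\begin{equation}\label{eq:w}
\iint_{(0,\infty)^2} w(u,v)\frac{du\,dv}{uv}=\frac\pi2,\qquad
w\le2e^{-(|\log u|+|\log v|)/2},\qquad
|\partial_uw|,|\partial_vw|\le\frac2{u+v}.
\end{equation}
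The next proposition says when a birth-death process behaves like such a chain. Its error term is uniform in the frequency. It is proved, together with Eq.~\eqref{eq:w}, in App.~\ref{app:two}.

\begin{proposition}\label{prop:two}
Let $A,A'$ be finite sets with $\max A<\min A'$. Let $a\in A$, $b\in A'$ and $R=\sum_{a\le x<b}e^{W_x}$. Define
\[
h(x)=\frac1R\sum_{a\le y<\min(x,b)}e^{W_y},\qquad
\delta=\frac1R\sum_{x\in I}e^{W_x},\qquad
\varepsilon=1-\boldsymbol\pi(A\cup A'),
\]
where $I=[\min A,\max A)\cup[\min A',\max A')$. Then $\|h-\one_{A'}\|^2\le\delta^2+\varepsilon$, and for all $\omega>0$,
\[
\big|Q(h)-w\big(\omega R\,m(A),\omega R\,m(A')\big)\big|\le C(\sqrt\delta+\sqrt\varepsilon).
\]
\end{proposition}

\section{Application to the queue with random rates in the heavy traffic regime}

\subsection{Scaling law}

Put
\[
\Gamma=\log(1/\omega),\qquad\Psi(u)=\frac{u}{\sinh^2\sqrt u}=1-\frac u3+\frac{u^2}{15}-\cdots .
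\]

\begin{theorem}\label{th:queue}
Assume \eqref{eq:hyp}. Let $\omega\to0$ and $\theta\downarrow0$ in such a way that $\theta\Gamma\to s\in[0,\infty)$. Then
\[
\E_\theta S_{F_2}(\omega)\sim\frac{2\pi\,\Psi''(s^2)}{\sigma^4}\,\frac{\log^2\omega}{\omega},
\qquad
\E_\theta S_{F_1}(\omega)\sim\frac{-\pi\,\Psi'(s^2)}{\sigma^2}\,\frac1\omega .
\]
Both amplitudes are positive. For $s=0$ they equal $4\pi/(15\sigma^4)$ and $\pi/(3\sigma^2)$.
\end{theorem}

The $1/f$ range thus covers a number of decades of order at least $1/\theta$. In the rest of this section we work in the regime of the theorem, and we write $F=F_\gamma$.

\subsection{Reduction to pairs of wells}

Call $a<t<b$ a \emph{triple} if $a$ is the lowest site of the potential in $[0,t]$, $b$ is the lowest site in $[t,\infty)$, and $t$ is the highest site in $[a,b]$. One of $a,b$ is then the global minimum. To a triple we attach
\[
H_1=V_t-V_a,\quad H_2=V_t-V_b,\quad R=\sum_{a\le x<b}e^{W_x},\quad M_1=\sum_{x\le t}m_x,\quad M_2=\sum_{x>t}m_x .
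\]
Let $L=20\log\Gamma$. The triple is \emph{tuned} if $|H_1-H_2|\le L$ and $|\max(H_1,H_2)-\Gamma|\le L$. Set
\[
Y=\sum_{\text{tuned triples}}\big(F(b)-F(a)\big)^2\,w(\omega RM_1,\omega RM_2).
\]
In App.~\ref{app:red} we show that tuned triples account for the averaged spectrum.

\begin{proposition}\label{prop:red}
In the regime of Theorem~\ref{th:queue}, $\E_\theta|Q(F)-Y|=o(\Gamma^{2\gamma-2})$.
\end{proposition}

\subsection{Flat distribution of the activation energies}

A finite piece of environment is an \emph{ascending slope} if its potential starts at its minimum and ends at its maximum. A \emph{descending slope} starts at its maximum and ends at its minimum. Let $\U_1$ be the sum over $n\ge1$ of the $\Prob_0$-law of the first $n$ pairs of rates, restricted to ascending slopes. Define $\U_2$ in the same way for descending slopes.

A triple cuts the environment into four pieces. The middle two are slopes, with heights $H_1,H_2$ and lengths $n_1=t-a$, $n_2=b-t$. Their masses and resistances are
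\begin{align*}
\alpha_1&=\sum_{a<x\le t}\frac{e^{V_a-V_x}}{\lambda_x},& r_1&=\sum_{a\le x<t}e^{V_x-V_t},\\
\alpha_2&=\sum_{t<x\le b}\frac{e^{V_b-V_x}}{\lambda_x},& r_2&=\sum_{t\le x<b}e^{V_x-V_t}.
\end{align*}
The outer pieces have masses $\alpha_0=\sum_{x\le a}e^{V_a-V_x}/\lambda_x$ and $\alpha_3=\sum_{x>b}e^{V_b-V_x}/\lambda_x$. Each of these quantities depends only on its own piece. With $u_i=H_i-\Gamma$, we have $\omega RM_i=e^{u_i}P_i$, where
\[
P_1=(r_1+r_2)(\alpha_0+\alpha_1)\ge1/c_0,\qquad P_2=(r_1+r_2)(\alpha_2+\alpha_3)\ge1/c_0 .
\]

The only constraint on the first piece is that it ends at its minimum. The only constraint on the last is that it starts at its minimum. These are also the constraints on the two halves of an environment cut at its global minimum. So, after summing over $a$, the outer pieces are distributed according to a \emph{probability} $\Pi_\theta$, under which $\alpha_0+\alpha_3$ has the law of $Z$. Independence and the definition of $\Prob_\theta$ give the exact formula
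\begin{equation}\label{eq:cut}
\E_\theta\sum_{\text{triples}}\phi=\int\phi\;e^{\theta(H_1-H_2)-\Lambda(\theta)(n_1+n_2)}\,d\U_1\,d\U_2\,d\Pi_\theta
\end{equation}
for every nonnegative function $\phi$ of the four pieces.

The following proposition, proved in App.~\ref{app:slope}, says that the height of a slope is locally uniform and independent of its other features.

\begin{proposition}\label{prop:slope}
Assume \eqref{eq:hyp}, and let $i\in\{1,2\}$.
\begin{enumerate}[(a)]
\item For all $k\ge1$ and $y\ge1$,
\[
\int\one_{\{y\le H_i<y+1\}}\big(1+\alpha_i+r_i+n_i/y^2\big)^k\,d\U_i\le C_k/y .
\]
\item Every sequence $\Gamma\to\infty$ has a subsequence along which the image of $\Gamma\,\U_i$ under $(H_i-\Gamma,\alpha_i,r_i,n_i/\Gamma^2)$ converges vaguely to $c_i\,du\otimes\varrho_i(d\alpha,dr,d\ell)$. Here $c_1c_2=1$, and $\varrho_i$ is a probability such that, for $q>0$,
\[
\int e^{-q\ell}\,d\varrho_i=\frac z{\sinh z},\qquad z=\frac{\sqrt{2q}}\sigma .
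\]
\end{enumerate}
\end{proposition}

The function $z/\sinh z$ is familiar from the slopes of Brownian motion \cite{NP,FLM}. Here it is needed for heights in a window of bounded width.

\begin{proof}[Proof of Theorem~\ref{th:queue}]
Let $\ell=(n_1+n_2)/\Gamma^2$. Averaging over the signs and using Eq.~\eqref{eq:cut},
\[
\frac{\E_\theta Y}{\Gamma^{2\gamma-2}}=\int_{\text{tuned}}\ell^\gamma\,e^{\theta(u_1-u_2)-\Lambda(\theta)\Gamma^2\ell}\;w(e^{u_1}P_1,e^{u_2}P_2)\;d(\Gamma\U_1)\,d(\Gamma\U_2)\,d\Pi_\theta .
\]
On tuned triples $\theta|u_1-u_2|\le\theta L\to0$. Also $\Lambda\ge0$ and $\Lambda(\theta)\Gamma^2\to\sigma^2s^2/2$. By Eq.~\eqref{eq:w}, the integrand is at most
\begin{equation}\label{eq:dom}
C\,\ell^\gamma\sqrt{P_1P_2}\;e^{-(|u_1|+|u_2|)/2}.
\end{equation}
All moments of $Z$ are bounded uniformly in $\theta$ (Lemma~\ref{lem:low}). Together with Prop.~\ref{prop:slope}(a), this shows that the integral outside a large compact set is uniformly small.

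Pass to a subsequence along which Prop.~\ref{prop:slope}(b) holds and the law of $(\alpha_0,\alpha_3)$ converges. In the limit, $u_1$ and $u_2$ are integrated against Lebesgue measure. By Eq.~\eqref{eq:w}, this integral of $w$ equals $\pi/2$, whatever the values of $P_1$ and $P_2$. The limiting variable $\ell=\ell_1+\ell_2$ has Laplace transform $\Psi(2q/\sigma^2)$. Hence
\[
\frac{\E_\theta Y}{\Gamma^{2\gamma-2}}\longrightarrow\frac\pi2\,\E\big[\ell^\gamma e^{-\sigma^2s^2\ell/2}\big]
=\frac\pi2\Big(-\frac2{\sigma^2}\Big)^\gamma\Psi^{(\gamma)}(s^2)>0 .
\]
The limit does not depend on the subsequence. Prop.~\ref{prop:red} completes the proof.
\end{proof}

\subsection{Aggregated queues}

Take $n$ independent stationary queues, each with its own rates and signs, and add their signals. Given the disorder, the PSD $S^{(n)}$ of the total is the sum of the individual PSDs. The following result is proved in App.~\ref{app:sum}.

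\begin{corollary}\label{cor:sum}
In the regime of Theorem~\ref{th:queue}, the ratio $S^{(n)}(\omega)/\big(n\,\E_\theta S_F(\omega)\big)$ tends in probability to $1$ if $n/\log^2\omega\to\infty$, and to $0$ if $n/\log^2\omega\to0$.
\end{corollary}

In particular, a single typical queue does not display the averaged spectrum.

\section{Sinai's walk}

\subsection{$1/f$ noise}

Now let $X$ be the birth-death process on $\mathbb Z$, started at $0$, with i.i.d.\ rates of law $\Prob_0$. When $\lambda+\mu=1$, this is Sinai's walk with exponential holding times. The signals $F_\gamma$ are defined on $\mathbb Z$ as before. The process is not stationary, so we define its PSD through the periodogram
\[
I_{\gamma,T}(\omega)=\frac1{2T}\Big|\int_0^Te^{-i\omega t}F_\gamma(X_t)\,dt\Big|^2 .
\]
In the next statement, $\E$ averages over both the disorder and the trajectory.

\begin{theorem}\label{th:sinai}
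Assume \eqref{eq:hyp}. For every $\omega>0$, the following two limits exist and are equal:
\begin{equation}\label{eq:limits}
\bar S_\gamma(\omega)=\lim_{T\to\infty}\E I_{\gamma,T}(\omega)=\lim_{\theta\downarrow0}\E_\theta S_{F_\gamma}(\omega).
\end{equation}
As $\omega\to0$,
\[
\bar S_2(\omega)\sim\frac{4\pi}{15\sigma^4}\,\frac{\log^2\omega}\omega,\qquad
\bar S_1(\omega)\sim\frac\pi{3\sigma^2}\,\frac1\omega .
\]
\end{theorem}

\subsection{The PSD as a local average}

Call $\Phi(x)$ \emph{local} if it is a fixed bounded measurable function of the rates within a fixed distance of $x$. For the queue, it may take arbitrary bounded values near the origin.

\begin{proposition}\label{prop:env}
Assume \eqref{eq:hyp}. For local $\Phi$, the limits $\lim_{t\to\infty}\E\,\Phi(X_t)$ and $\lim_{\theta\downarrow0}\E_\theta\sum_x\pi_x\Phi(x)$ exist and are equal.
\end{proposition}

This is a version of the known convergence to Golosov's infinite valley \cite{Golosov,GPS,CLL}, and we claim no novelty for it. App.~\ref{app:env} proves it in the form needed here.

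\begin{proof}[Proof of Theorem~\ref{th:sinai}]
Fix $\omega>0$ and write $F=F_\gamma$. The following construction applies to the walk, and to the queue with the convention $\mu_0=0$.

Row $x$ of $\G+i\omega$ has diagonal entry $\lambda_x+\mu_x+i\omega$, and the absolute values of its other entries add up to $\lambda_x+\mu_x$. The matrix is thus diagonally dominant, uniformly in the rates. Its inverse on $\ell^\infty$ is given by a geometrically convergent Neumann series. Since $\G F$ is bounded, we can set
\[
\hat F=F-(\G+i\omega)^{-1}\G F,\qquad\text{so that}\quad(\G+i\omega)\hat F=i\omega F .
\]
Let $\Phi(x)$ be the average over the signs of
\[
\lambda_x|\hat F(x+1)-\hat F(x)|^2+\mu_x|\hat F(x-1)-\hat F(x)|^2 .
\]
Truncating the series shows that $\Phi$ is a uniform limit of local functions, which are the same for both processes. So Prop.~\ref{prop:env} applies to $\Phi$.

For the queue, the spectral theorem gives $S_F(\omega)=\omega^{-2}\langle\hat F,\G\hat F\rangle$. Hence
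\[
\E_\theta S_F(\omega)=\frac1{2\omega^2}\,\E_\theta\sum_x\pi_x\Phi(x).
\]
For the walk, let $\mathcal M$ be the martingale part of $\hat F(X_t)$. Then
\[
i\omega\int_0^Te^{-i\omega t}F(X_t)\,dt=\hat F(0)-e^{-i\omega T}\hat F(X_T)+\int_0^Te^{-i\omega t}\,d\mathcal M_t .
\]
We have $|\hat F(x)|\le|x|+C_\omega$, and $\E X_T^2=o(T)$ by Lemma~\ref{lem:slow}. The martingale isometry therefore gives
\[
\E I_{\gamma,T}(\omega)=\frac1{2\omega^2T}\int_0^T\E\,\Phi(X_t)\,dt+o(1).
\]
Prop.~\ref{prop:env} now yields Eq.~\eqref{eq:limits}.

Finally, choose $\theta=\theta(\omega)\le\Gamma^{-2}$ so small that $|\E_\theta S_F(\omega)-\bar S_\gamma(\omega)|\le1$. Theorem~\ref{th:queue} with $s=0$ gives the asymptotics.
\end{proof}

\section{Conclusion}

Heavy traffic alone does not give the M/M/1 queue length a $1/f$ spectrum. Heavy traffic combined with disorder of any fixed strength does, on average or after aggregation. The activation energies become locally uniform because the potential is a random walk, and the amplitude retains only the variance of its steps.

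Three questions are left open. For large $s$, the amplitudes in Theorem~\ref{th:queue} contain the factor $e^{-2s}\approx\omega^{2\theta}$. This suggests a power law with exponent close to $1-2\theta$ at fixed small $\theta$, a regime we have not treated. When $\xi$ is supported on a lattice, we expect a log-periodic modulation of the amplitude. Finally, our proof is one-dimensional, and it would be interesting to treat random potentials in higher dimension.

\appendix

\section{Proof of Prop.~\ref{prop:two}}\label{app:two}

We first check Eq.~\eqref{eq:w}. The change of variables from $(\log u,\log v)$ to $x=\log(u/v)$, $y=\log(1/u+1/v)$ has Jacobian of modulus $1$. So the integral equals
\[
\int\frac{e^x\,dx}{(1+e^x)^2}\int\Lor(e^y)\,dy=\frac\pi2 .
\]
For $u\le v$ we have $w\le(u/v)\min(u,2/u)\le2e^{-|\log u|-|\log v-\log u|}$, which implies the second claim. Each of the two factors of $w$ has logarithmic derivative at most $1$ in modulus with respect to $\log u$. Since $w\le u/(u+v)$, the third claim follows.

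\begin{proof}[Proof of Prop.~\ref{prop:two}]
We have $0\le h\le1$, with $h\le\delta$ on $A$ and $1-h\le\delta$ on $A'$. This gives the first assertion. For the second we may assume $\delta\le1$. Put
\[
q=\frac{m(A')}{m(A)+m(A')},\qquad\nu=\frac1{R\,m(A)}+\frac1{R\,m(A')},\qquad\psi=(1-q)\one_{A'}-q\one_A,
\]
and $\tilde h=h-q$. Then $\|\tilde h\|\le1$, $\|\tilde h-\psi\|^2\le\delta^2+\varepsilon$ and $\|\psi\|^2=q(1-q)(1-\varepsilon)$.

A direct computation gives
\[
\zeta:=\G h-\nu\psi=\frac1R\Big(\frac{\one_b}{m_b}-\frac{\one_{A'}}{m(A')}\Big)-\frac1R\Big(\frac{\one_a}{m_a}-\frac{\one_A}{m(A)}\Big).
\]
The partial sums $\sum_{y\le x}\pi_y\zeta(y)$ vanish for $x\notin I$, and are at most $1/(ZR)$ in modulus. By Eq.~\eqref{eq:minus}, $\|\zeta\|_{-1}^2\le\delta/(ZR)\le\delta\nu$. Now $(\G-\nu)\tilde h=\zeta+\nu(\psi-\tilde h)$, and $(v+\nu)^2\ge4v\nu$ for $v\ge0$. Therefore
\[
\Big\|\frac{\G-\nu}{\G+\nu}\,\tilde h\Big\|\le\frac{\|\zeta\|_{-1}}{2\sqrt\nu}+\|\psi-\tilde h\|\le C(\sqrt\delta+\sqrt\varepsilon).
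\]
The identity $(1+u^2)(1+v^2)=(1-uv)^2+(u+v)^2$ gives $|\Lor(u)-\Lor(v)|\le|u-v|/(u+v)$. By the spectral theorem, the last display thus bounds $\big|Q(\tilde h)-\Lor(\nu/\omega)\|\tilde h\|^2\big|$. To conclude, note that $Q(\tilde h)=Q(h)$, that $\|\tilde h\|^2=q(1-q)+O(\sqrt\delta+\sqrt\varepsilon)$, and that $q(1-q)\Lor(\nu/\omega)=w(\omega R\,m(A),\omega R\,m(A'))$.
\end{proof}

\section{Proof of Prop.~\ref{prop:red}}\label{app:red}

\subsection{Low sites of the potential}

Let $U_+(y)$ be the expected number, under $\Prob_\theta$, of ascending ladder epochs $n\ge0$ with $|V_n|\le y$. Define $U_-(y)$ in the same way for descending ladder epochs. From a ladder epoch, the next step improves the record by at least $c$ with probability at least $c$. Hence $U_\pm(y)\le C(1+y)$, uniformly in $\theta\in[0,1]$.

Let $p_\theta=\Prob_\theta(V_n>0\text{ for all }n\ge1)$. For $\theta>0$, the expected total number of descending ladder epochs is $1/p_\theta$. By time reversal,
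\[
U_+(y)=\sum_{n\ge0}\Prob_\theta(V_1,\dots,V_n>0,\ V_n\le y).
\]
Let $\mathcal E_n(y)=\{\min_{k\le n}V_k\ge-y,\ V_n\le y\}$. Splitting the path at its minimum gives
\begin{gather}
\sum_{n\ge0}\Prob_\theta\Big(V_n\le\min_{k\le n}V_k+y\Big)=\frac{U_+(y)}{p_\theta},\qquad
\Prob_\theta(\min V\ge-y)=p_\theta\,U_-(y),\label{eq:ends}\\
\sum_{n\ge0}\Prob_\theta(\mathcal E_n(y))\le U_-(y)\,U_+(2y)\le C(1+y)^2 .\label{eq:middle}
\end{gather}
Eq.~\eqref{eq:middle} also holds for $\theta=0$.

We need one refinement. If $l\ge1$, $\theta l\le1$ and $y\ge2l$, then
\begin{equation}\label{eq:barrier}
\sum_{n\ge0}\Prob_\theta\Big(\mathcal E_n(l),\ \max_{k\le n}V_k\in[y,y+1]\Big)\le\frac{Cl^3}{y^2}.
\end{equation}
Indeed, on $\mathcal E_n(l)$ the density of the first $n$ steps with respect to $\Prob_0$ is at most $e^{\theta l}\le e$, so we may take $\theta=0$. The path must reach $y$ before going below $-l$. By optional stopping, this has probability at most $Cl/y$. It must then descend to $l$ before exceeding $y+1$, which has probability at most $C/y$. By Eq.~\eqref{eq:middle}, the expected number of admissible endpoints after that is at most $Cl^2$.

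Put
\[
N(y)=\#\{x:W_x\le y\},\qquad\Theta(y)=\sum_{x:\,W_x>y}e^{-W_x}.
\]
A site is \emph{low} if $W_x\le L$. A \emph{barrier} is the maximum of $W$ between two consecutive low sites. It is \emph{resonant} if it lies in $[\Gamma-L,\Gamma+L]$. Let $\mathcal R$ be the event that there is a resonant barrier. Let $\mathcal B\subset\mathcal R$ be the event that there is a resonant barrier and another barrier higher than $\Gamma^{1/4}$.

\begin{lemma}\label{lem:low}
For every $k\ge1$, uniformly in $0<\theta\le1$ and $y\ge0$,
\[
\|N(y)\|_{L^k(\Prob_\theta)}\le C_k(1+y)^2,\qquad
\|\Theta(y)\|_{L^k(\Prob_\theta)}\le C_k(1+y)^2e^{-y},\qquad
\|Z\|_{L^k(\Prob_\theta)}\le C_k .
\]
In the regime of Theorem~\ref{th:queue}, $\Prob_\theta(\mathcal R)\le CL^6\Gamma^{-2}$ and $\Prob_\theta(\mathcal B)\le CL^{11}\Gamma^{-9/4}$ for large $\Gamma$.
\end{lemma}

\begin{proof}
Suppose that $W\le y$ at sites $x_1\le\dots\le x_k$, and cut the potential there. The first and last pieces realize the events in Eq.~\eqref{eq:ends}. Each intermediate piece realizes an event $\mathcal E_n(y)$. The pieces are independent. When we sum over the sites, the factors $p_\theta$ cancel, and we get $\E_\theta N(y)^k\le k!\,C^k(1+y)^{2k}$. The bounds on $\Theta$ and $Z$ follow by summing over unit intervals of heights.

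Suppose that a barrier of height $v$ separates consecutive low sites $x<x'$. The piece from $x$ to $x'$ realizes $\mathcal E_n(L)$, and its maximum lies in $[v-L,v]$. By Eq.~\eqref{eq:barrier}, such a piece contributes $CL^4\Gamma^{-2}$ for a resonant barrier, and $CL^3\Gamma^{-1/4}$ for a barrier higher than $\Gamma^{1/4}$. The two outer pieces together contribute $CL^2$. A piece between two barriers also contributes $CL^2$. Multiplying these factors gives the last two bounds.
\end{proof}

\subsection{The reduction}

Write $\Xi\prec\Gamma^c$ if $\|\Xi\|_{L^k(\Prob_\theta)}\le\Gamma^{c+o(1)}$ for every $k$. By H\"older's inequality such bounds can be multiplied. They also imply $\E_\theta[|\Xi|;E]\le\Gamma^{c-d+o(1)}$ whenever $\Prob_\theta(E)\le\Gamma^{-d+o(1)}$. Recall that $e^{-L}=\Gamma^{-20}$.

In a tuned triple, $a$ and $b$ are low and $t$ is the top of a resonant barrier. Moreover, $t$ determines the triple. So there are at most $N(L)$ tuned triples, and there are none outside $\mathcal R$.

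\begin{proof}[Proof of Prop.~\ref{prop:red}]
\emph{Step 1: removing the high edges.} Define $g$ by $g(0)=0$ and
\[
g(x+1)-g(x)=\big(F(x+1)-F(x)\big)\one_{\{W_x\le\Gamma+L\}} .
\]
Let $D=\max g-\min g$. For $\gamma=2$, we have $D=N(\Gamma+L)$. For $\gamma=1$, given the rates, $D$ is the range of a simple random walk with $N(\Gamma+L)$ steps. In both cases $D\prec\Gamma^\gamma$. By Eq.~\eqref{eq:three},
\[
Q(g)\le D^2,\qquad Q(F-g)\le Ce^\Gamma\,\Theta(\Gamma+L)\prec\Gamma^{-18}.
\]
Since $\sqrt Q$ is a seminorm, $|Q(F)-Q(g)|\prec\Gamma^{-7}$. Also $F(b)-F(a)=g(b)-g(a)$ for every tuned triple. It remains to compare $Q(g)$ with $Y$.

\emph{Step 2: outside $\mathcal R$.} Here $Y=0$. Group the low sites into clusters by cutting at the barriers higher than $\Gamma+L$. All other barriers are lower than $\Gamma-L$. Let $\bar g$ be the step function that equals the $\boldsymbol\pi$-average of $g$ on each cluster, and jumps only from $t$ to $t+1$ for tops $t$ of the separating barriers. Then $|g-\bar g|\le D$.

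Write $g=\bar g+g'+g''$, where $g'$ is supported on the low sites and $g''$ on the other sites. The function $g'$ is centered on each cluster. So its partial sums in Eq.~\eqref{eq:minus} vanish unless $W_x<\Gamma-L$. The three bounds in Eq.~\eqref{eq:three} give
\[
Q(\bar g)\le CD^2e^\Gamma\Theta(\Gamma+L),\qquad Q(g')\le D^2Z\,N(\Gamma)\,e^{-L},\qquad Q(g'')\le CD^2\Theta(L).
\]
Hence $Q(g)\one_{\mathcal R^c}\prec\Gamma^{-14}$.

\emph{Step 3: on $\mathcal B$.} We have $Q(g)+Y\le D^2(1+N(L))\prec\Gamma^{2\gamma}$. By Lemma~\ref{lem:low},
\begin{equation}\label{eq:bad}
\E_\theta[Q(g)+Y;\mathcal B]\le\Gamma^{2\gamma-9/4+o(1)} .
\end{equation}

\emph{Step 4: on $\mathcal R\setminus\mathcal B$.} All bounds in this step are restricted to this event. Exactly one barrier exceeds $\Gamma^{1/4}$, and it is resonant. Let $t$ be its top. Let $A$ and $A'$ be the sets of low sites to its left and to its right, and let $a,b$ be their lowest sites. Then $(a,t,b)$ is the unique tuned triple.

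Each of $A,A'$ lies in an interval on which $W\le\Gamma^{1/4}$. These intervals contain at most $n_0=N(\Gamma^{1/4})\prec\Gamma^{1/2}$ sites in total. Since $R\ge e^{\Gamma-L}$, the parameters of Prop.~\ref{prop:two} satisfy
\[
\delta\le n_0\,e^{\Gamma^{1/4}-\Gamma+L}\prec\Gamma^{-20},\qquad\varepsilon\le C\Theta(L)\prec\Gamma^{-20}.
\]
By the last bound in Eq.~\eqref{eq:w}, replacing $m(A),m(A')$ by $M_1,M_2$ changes $w$ by at most $C\Theta(L)$. With $\Delta=g(b)-g(a)$, Prop.~\ref{prop:two} therefore gives $|\Delta^2Q(h)-Y|\prec\Gamma^{-6}$.

Next, $|g-g(a)|\le n_0$ on $A$ and $|g-g(b)|\le n_0$ on $A'$. Hence
\[
\|g-g(a)-\Delta h\|\le n_0+D\sqrt\varepsilon+D\|h-\one_{A'}\|\prec\Gamma^{1/2}.
\]
Both $\sqrt{Q(g)}$ and $\sqrt{Q(\Delta h)}$ are at most $D$, so $|Q(g)-\Delta^2Q(h)|\prec\Gamma^{\gamma+1/2}$. Using the bound on $\Prob_\theta(\mathcal R)$,
\[
\E_\theta\big[|Q(g)-Y|;\mathcal R\setminus\mathcal B\big]\le\Gamma^{\gamma-3/2+o(1)} .
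\]
Since $\gamma\ge1$, the errors in all four steps are $o(\Gamma^{2\gamma-2})$.
\end{proof}

\section{Proof of Prop.~\ref{prop:slope}}\label{app:slope}

We work under $\Prob=\Prob_0$, treat $i=1$, and drop the index. The case $i=2$ follows by replacing $V$ with $-V$. This exchanges the roles of $\alpha$ and $r$, and the bounded factors $1/\lambda_x$ do not affect the argument.

Let $\chi_+$ and $\chi_-$ be the mean absolute ascending and descending ladder heights. We will find $c_1=\chi_-/\chi_+$, and hence $c_2=\chi_+/\chi_-$. Put
\[
\tau_y=\min\{n\ge1:V_n\notin(0,y)\},\qquad\A_y=\{V_{\tau_y}\ge y\}.
\]
For the walk started at $v\in[0,y)$, optional stopping gives
\begin{equation}\label{eq:ruin}
\frac v{y+B}\le\Prob(\A_y\mid V_0=v)\le\frac{v+B}y .
\end{equation}

\begin{proof}[Proof of (a)]
For an integer $0\le j\le y+1$, let $\kappa_j$ be the number of visits to $[j,j+1)$ before $\tau_{y+1}$, and let $d_j=1+\min(j,y+1-j)$.

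Take a convex function with second derivative $\one_{[j-B,j+1+B]}$ that vanishes on the side of the farther endpoint of $(0,y+1)$. It lies between $0$ and $Cd_j$ on $[-B,y+1+B]$. Along the walk its mean increments are nonnegative, and they equal $\sigma^2/2$ at each visit to $[j,j+1)$. So the expected number of visits is at most $Cd_j$, from any starting point. By the Markov property, $l$ further visits occur with probability at most $Ce^{-cl/d_j}$.

Suppose that $\A_y$ holds and $\kappa_j\ge2l$. One possibility is that $l$ visits occur from time $\tau_y$ on. This has probability at most $Cy^{-1}e^{-cl/d_j}$. Otherwise the walk reaches level $j$, makes $l$ visits, and then reaches $y$, all before going below $0$. By Eq.~\eqref{eq:ruin}, this has probability at most $C(1+j)^{-1}\cdot e^{-cl/d_j}\cdot(1+j)/y$. Therefore
\begin{equation}\label{eq:occ}
\E[\kappa_j^k;\A_y]\le C_k\,d_j^k/y .
\end{equation}

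An initial piece of $V$ can be a slope with height in $[y,y+1)$ only on $\A_y$, and it then ends before $\tau_{y+1}$. The number of such pieces is at most $C\sum_je^{j-y}\kappa_j$. Each of them satisfies
\[
r\le C\sum_je^{j-y}\kappa_j,\qquad\alpha\le C\sum_je^{-j}\kappa_j,\qquad n\le\sum_j\kappa_j .
\]
Now (a) follows from Eq.~\eqref{eq:occ} and the Minkowski and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}\label{lem:wald}
As $y\to\infty$, we have $y\,\Prob(\A_y)\to\chi_-$. For $q>0$ and $z=\sqrt{2q}/\sigma$, we have $\E[e^{-q\tau_y/y^2}\mid\A_y]\to z/\sinh z$.
\end{lemma}

\begin{proof}
Outside $\A_y$, the time $\tau_y$ is the first descending ladder epoch. Since $\Prob(\A_y)\to0$, the first claim follows from $\E V_{\tau_y}=0$.

Let $z_\pm\sim\pm z/y$ be the two roots of $\Lambda(z_\pm)=q/y^2$. The two exponential martingales give
\[
\E\big[e^{-q\tau_y/y^2}\big(e^{z_+V_{\tau_y}}-e^{z_-V_{\tau_y}}\big)\big]=0 .
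\]
On $\A_y$, the difference of exponentials tends uniformly to $2\sinh z$. Outside $\A_y$, it equals $(2zV_{\tau_y}+o(1))/y$ uniformly. Multiplying by $y$ and using dominated convergence, we get $2\sinh z\cdot y\,\E[e^{-q\tau_y/y^2};\A_y]\to2z\chi_-$.
\end{proof}

\begin{proof}[Proof of (b)]
It suffices to test against products $\phi(u,r)\phi'(\alpha,\ell)$ of compactly supported Lipschitz functions. Suppose that $\phi$ vanishes for $|u|>K$.

\emph{Truncating the resistance.} Let $r^{J}$ be the part of $r$ that comes from the last $J$ ascending ladder excursions of the slope. Let $\Sigma_J$ be the total height of these excursions. Then $r-r^J$ equals $e^{-\Sigma_J}$ times the resistance of the slope obtained by deleting them. Drop the positivity constraint on the deleted excursions, so that they become independent of the rest. For fixed $J$ and large $\Gamma$, part (a) gives
\begin{equation}\label{eq:trunc}
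\Gamma\int\one_{\{|H-\Gamma|\le K\}}(r-r^J)\,d\U\le C_K\,\E e^{-\Sigma_J}.
\end{equation}
The right side tends to $0$ as $J\to\infty$.

\emph{The mass and the length.} Let $y=\Gamma-\sqrt\Gamma$, and condition on $\A_y$ and on the environment up to $\tau_y$. With probability tending to $1$ uniformly, the walk then exceeds $\Gamma+K$ within $\Gamma^{3/2}$ steps, without going below $\Gamma/2$. The complementary event is negligible, because the number of ladder heights in $[\Gamma-K,\Gamma+K]$ has bounded conditional second moment.

On this event, the slopes with $|H-\Gamma|\le K$ end exactly at the ladder epochs with these heights. For each of them, $(\alpha,n/\Gamma^2)$ differs by $o(1)$ from its value for the slope ending at $\tau_y$. By Eq.~\eqref{eq:occ} and Lemma~\ref{lem:wald}, the law of the latter pair given $\A_y$ is tight. Choose a subsequence along which it converges to the law of a pair $(\alpha,\ell)$. By Lemma~\ref{lem:wald}, $\ell$ has Laplace transform $z/\sinh z$.

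\emph{The height.} The ladder excursions after $\tau_y$ are i.i.d.\ and independent of the past. Put $\phi_J(v)=\E\phi(v+\Sigma_J,r^J)$, computed with $J$ independent excursions. For large $\Gamma$, the conditional mean of the sum of $\phi(H-\Gamma,r^J)$ over the ladder epochs is
\[
\int\phi_J(V_{\tau_y}+v-\Gamma)\,U_+(dv).
\]
The ladder heights are bounded and have no atoms. Blackwell's renewal theorem \cite[Ch.~XI]{Feller} then states that the translates of $U_+(dv)$ converge vaguely to $dv/\chi_+$. Since $\Gamma-V_{\tau_y}\ge\sqrt\Gamma-B$, the display converges uniformly to $\chi_+^{-1}\int\E\phi(u,r^J)\,du$. Together with $\Gamma\,\Prob(\A_y)\to\chi_-$, this gives
\[
\Gamma\int\phi(H-\Gamma,r^J)\,\phi'(\alpha,n/\Gamma^2)\,d\U\longrightarrow\frac{\chi_-}{\chi_+}\,\E\phi'(\alpha,\ell)\int\E\phi(u,r^J)\,du .
\]
The laws of $r^J$ increase stochastically with $J$. Their means are bounded, by (a) and Fatou's lemma. So they converge to a probability law. Letting $J\to\infty$ and using Eq.~\eqref{eq:trunc} proves (b).
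\end{proof}

\section{Proof of Corollary~\ref{cor:sum}}\label{app:sum}

\begin{proof}
Let $Y_K=Y$ if $\mathcal R\setminus\mathcal B$ holds and the unique tuned triple satisfies $|u_1|,|u_2|\le K$ and $(F(b)-F(a))^2\le K\Gamma^{2\gamma}$. Let $Y_K=0$ otherwise. Then $Y_K\le K\Gamma^{2\gamma}$. By Eq.~\eqref{eq:cut} and Prop.~\ref{prop:slope}(a), $\Prob_\theta(Y_K>0)\le C_K\Gamma^{-2}$.

The fourth moment of $F(b)-F(a)$ over the signs is at most $3(b-a)^{2\gamma}$. Combining this with Prop.~\ref{prop:red}, Eq.~\eqref{eq:bad} and the domination \eqref{eq:dom}, we get
\[
\lim_{K\to\infty}\ \limsup_{\omega\to0}\ \Gamma^{2-2\gamma}\,\E_\theta|Q(F)-Y_K|=0 .
\]
Since $\E_\theta Q(F)$ is of order $\Gamma^{2\gamma-2}$, Markov's inequality allows us to replace $Q(F)$ by $Y_K$ in each queue, and to let $K\to\infty$ at the end.

The sum of $n$ independent copies of $Y_K$, divided by $n\Gamma^{2\gamma-2}$, has variance at most $C_K\Gamma^2/n$. It is nonzero with probability at most $C_Kn/\Gamma^2$. These two bounds give the two claims.
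\end{proof}

\section{Proof of Prop.~\ref{prop:env}}\label{app:env}

The walk on $\mathbb Z$ is reversible for the weights $m_x=e^{-V_x}/\lambda_x$, so its transition probability from $x$ to $y$ is at most $m_y/m_x$. Integrating over time shows that, for fixed rates and starting from $x\le y$,
\begin{equation}\label{eq:cross}
P(X\text{ jumps from $y$ to $y+1$ before time }T)\le CTe^{-(V_y-V_x)} .
\end{equation}
The same bound holds for jumps to the left.

\begin{lemma}\label{lem:slow}
For Sinai's walk, $\E X_T^2=O(\sqrt T)$.
\end{lemma}

\begin{proof}
A block of $\lceil\log^2T\rceil$ steps of $V$ contains a rise of $4\log T$ with probability at least $c$. So, with probability $1-O(T^{-3})$, there is such a rise in each direction within distance $T^{1/4}$ of the origin. By Eq.~\eqref{eq:cross}, $\Prob(|X_T|>T^{1/4}+1)=O(T^{-3})$. The rates are bounded, so $\E X_T^4=O(T^4)$. The Cauchy--Schwarz inequality concludes.
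\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:env}]
A site $b$ is a \emph{$y$-minimum} if, on each side of $b$, the potential rises by $y$ before going below $V_b$. Define $y$-maxima symmetrically. The \emph{core} of a $y$-minimum is the environment between these two first passage points, seen from $b$. Its left and right ends lie at heights $v_1,v_2\in[y,y+B]$ above $V_b$.

Let $\mathcal V_y$ be the law of the core of $0$ under $\Prob_0$, given that $0$ is a $y$-minimum. By Lemma~\ref{lem:wald}, the conditioning event has probability $\beta_y\sim\chi_+\chi_-/y^2$. Average $\Phi$ with weights $m_x$ over those sites of the core at which it is determined by the core. The omitted sites of the core have relative mass $O(e^{-y})$. Let $a_y$ be the $\mathcal V_y$-mean of this average.

Write $o_y(1)$ for a quantity that tends to $0$ as $y\to\infty$. We show that both expectations in the proposition are eventually within $o_y(1)$ of $a_y$. This implies that the two limits exist and agree. We use the following consequence of Fatou's lemma. If subprobability densities with respect to $\mathcal V_y$ have pointwise lower limit at least $1-o_y(1)$, then the measures are eventually within $o_y(1)$ of $\mathcal V_y$ in total variation.

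\emph{The queue.} By Eq.~\eqref{eq:ends}, the core of the global minimum has density
\[
\beta_y\,e^{\theta(v_2-v_1)-n\Lambda(\theta)}\,U_+(v_1)\,U_-(v_2)
\]
with respect to $\mathcal V_y$, where $n$ is its length. As $\theta\downarrow0$, the lower limit of $U_\pm(v)$ is at least its value at $\theta=0$, which is asymptotic to $v/\chi_\pm$. So the density has lower limit at least $1-o_y(1)$.

It remains to bound the mass outside the core. Let $l=y^{1/10}$. The sites with $W>l$ have mean mass $o_y(1)$, by Lemma~\ref{lem:low}. A site outside the core with $W\le l$ is separated from the global minimum by a site with $W\ge y$. By Eqs.~\eqref{eq:ends} and \eqref{eq:barrier}, such a site exists with probability at most $Cl^5/y=o_y(1)$ when $\theta$ is small. This proves the claim for the queue.

\emph{The walk is at equilibrium in its valley.} Let $d=\log t$. Let $z_-<0\le z_+$ be the consecutive $d$-maxima around the origin, and let $b$ be the $d$-minimum between them. We use the standard description of Sinai's valley, which follows from Donsker's theorem \cite{Sinai,NP,BF}. As $t\to\infty$ and then $\delta\to0$, the following properties hold with probability tending to $1$:
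\begin{enumerate}[(i)]
\item $V_{z_\pm}\ge V_b+(1+\delta)d$;
\item the endpoint on the same side of $b$ as the origin is higher, by at least $\delta d$, than every site between $0$ and $b$;
\item every rise of $V$ met while moving toward $b$ inside $[z_-,z_+]$ is at most $(1-\delta)d$;
\item $z_+-z_-\le d^2/\delta$.
\end{enumerate}
By (ii), (iv) and the gambler's ruin formula, $X$ reaches $b$ before leaving the valley with probability $1-o(1)$. By (i) and Eq.~\eqref{eq:cross}, it then stays in the valley until time $t$ with probability $1-o(1)$.

Consider the chain reflected at the ends of the valley. Apply the Cauchy--Schwarz inequality along the path from each site to $b$. By (iii) and (iv), this bounds the relaxation time by $C_\delta d^4t^{1-\delta}$. The stationary probabilities are at least $e^{-C_\delta d^2}$. So the law of $X_t$ is within $o(1)$ of the normalized restriction of $m$ to the valley.

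\emph{The core of the valley.} By translation invariance, the environment seen from $b$ has law $\Prob_0(\,\cdot\mid 0\text{ is a $d$-minimum})$, biased by the length $z_+-z_-$. Without the bias, the two sides are independent walks conditioned to reach $d$ before going below $0$. By Eq.~\eqref{eq:ruin}, the density of the core is then at least
\[
\frac{\beta_y}{\beta_d}\,\frac{v_1v_2}{(d+B)^2}.
\]
As $d\to\infty$, this has limit at least $1-o_y(1)$.

We check that the bias does not change this limit. The distance from $b$ to $z_+$ is $\tau_d$ plus a variable of finite mean that is independent of the path up to $\tau_d$. From a fixed starting height $v\ge0$, we have $\E\tau_d=O(d)$, and $\Prob(\A_d)$ is of order $1/d$. Optional stopping of the martingale $V_n^3-3\sigma^2nV_n-n\E\xi^3$ then gives $\E[\tau_d\mid\A_d]\sim d^2/(3\sigma^2)$, whatever the value of $v$. The same holds on the left. So the conditional mean length given the core is asymptotic to the unconditional mean length.

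Finally we bound the mass outside the core, relative to $m_b$. By (iii), the sites beyond the first passage points of $V_b+d$ have $V\ge V_b+\delta d$. By (iv), their mass is $o(1)$. Now consider the sites between the core and these passage points, first without the bias. By Eq.~\eqref{eq:ruin} and Lemma~\ref{lem:wald}, the potential returns below $V_b+\sqrt y$ there with probability $O(y^{-1/2})$. By Eq.~\eqref{eq:occ}, the sites above that level have mean mass $o_y(1)$. On the event (iv), the bias is at most $C/\delta$. Letting $\delta\to0$ slowly as $y\to\infty$ proves the claim for the walk.
\end{proof}

\end{document}
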